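# A Cardinal Comparison of Experts in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kavaler and Smorodinsky characterized the normalized likelihood ratio as the essentially unique test for comparing two forecasters. They also showed that it detects the informed forecaster, with precision $\epsilon$, once the two have disagreed by $\epsilon$ in some unspecified number $K(\epsilon)$ of periods. We determine the smallest $K(\epsilon)$ up to an absolute additive constant. Its leading term is $(\frac32+\sqrt2)\epsilon^{-2}\log(1/\epsilon)$, and no error-free test improves on it by more than one period. We also extend the characterization, and the asymptotically sharp bound, to any finite number of experts.

## 1. Introduction

Consider a farmer who pays for two frost warning services and wants to cancel one. A night on which they issue the same forecast tells her nothing about which to keep. How many nights of conflicting forecasts must she wait? Could a cleverer comparison shorten the wait?

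Kavaler and Smorodinsky [10] study tests that divide a unit of rank between two experts in every period. Their axioms single out the *finite derivative test*, which ranks the experts in proportion to the probabilities they gave to the observed outcomes. They prove that the farmer's wait is bounded, whatever strategies the experts use, but leave its length open. That length depends on three parameters.

**Disagreement.** A period counts if the forecasts differ by at least $\epsilon$.

**Precision.** The uninformed expert's rank should fall below $\eta$ and stay there.

**Confidence.** This may fail with probability at most $\delta$.

The theorem in [10] takes $\delta=\eta=\epsilon$.

### 1.1. Results

We first extend the existence and uniqueness theorems of [10] to $N$ experts, a problem raised at the end of that paper (Theorem 1). This step is elementary and does not require anonymity.

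Next we give a recursion for the exact worst-case failure probability with two experts. No error-free test has a better worst case (Theorem 2).

Our main result, Theorem 3, is that the necessary and sufficient number of disagreements between two experts is
$$
\frac{\tau}{4\epsilon^2}+\frac19\log\frac{\tau}{4\epsilon^2}+\frac{5x^2}{18\tau}-\frac{\tau}{8}+O(1).
$$
Here $x=\log\frac{1-\eta}{\eta}$, and $\tau$ solves an explicit equation involving only $\delta$ and $\eta$. The error is bounded by an absolute constant over a range of parameters that includes $\delta=\eta=\epsilon$.

### 1.2. Related literature

*Multiple expert testing.* Comparative tests were introduced by Al-Najjar and Weinstein [1] and Feinberg and Stewart [5], and axiomatized in [10, 11]. The finite-time results in [1, 10] rest on the active supermartingale theorem of Fudenberg and Levine [7]. They assert that a uniform bound exists, without identifying the best one.

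*Rates of learning.* Entropy bounds on the number of bad predictions are familiar from reputation theory (Gossner [9]). Powers of the likelihood ratio give exponential bounds; see Vovk [14] and, for recent results on error exponents, Forré [6]. Proposition 1 below is a routine use of that method, and we do not claim it as new. Brandão et al. [4] find error exponents against an adversary who chooses adaptively from two fixed convex sets. Kontorovich [12] bounds the distance between product measures from below in terms of the distances between their marginals. We know of no earlier result that locates the worst case over history-dependent forecasts to within a bounded number of periods.

*Methods.* Concavification and splitting come from Aumann and Maschler [2]. Mertens and Zamir [13] found a Gaussian limit in a related extremal problem for martingales. Comparing a monotone recursion with smooth sub- and supersolutions is standard (Barles and Souganidis [3]). The work here is to make that comparison accurate to a bounded number of steps.

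## 2. Model

In each period $n=1,2,\dots$, each of $N\ge2$ experts announces a distribution over a finite set $\Omega$, where $|\Omega|\ge2$. An outcome $\omega_n$ is then realized. A strategy maps past outcomes and past forecasts of all experts to a forecast.

Given a profile of strategies, let $f_i(\omega^n)$ be the product of the probabilities that expert $i$ assigns to the successive outcomes in $\omega^n=(\omega_1,\dots,\omega_n)$. This defines a probability measure $f_i$ on $\Omega^\infty$. Expert $i$ is *informed* if outcomes follow $f_i$. Write $\mu=\sum_jf_j$ and $f_{-i}=\mu-f_i$.

### 2.1. Cardinal comparison tests

A *test* $T$ maps the first $n$ periods of play to a probability vector $T_n=(T_n^1,\dots,T_n^N)$. We write $\{T^i>\alpha\}$ for the event that $T_n$ converges and the $i$th coordinate $T^i$ of its limit exceeds $\alpha$. The event $\{T^i<\alpha\}$ is defined similarly.

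The *finite derivative test* is
$$
D_n^i=f_i(\omega^n)/\mu(\omega^n),
$$
with $D_n^i=1/N$ when the denominator vanishes. By martingale convergence, $D_n^i\to D^i:=df_i/d\mu$, $\mu$-almost everywhere. For $N=2$, our $D_n^1$ is the $\mathcal D_{n+1}$ of [10].

### 2.2. Desirable properties

**Definition 1.** $T$ is *error-free* if for every profile, every $i$, every $\alpha\in(1/N,1)$ and every measurable $A\subseteq\{T^i>\alpha\}$,
$$
f_{-i}(A)\le\tfrac{1-\alpha}{\alpha}f_i(A).
$$

**Definition 2.** $T$ is *reasonable* if for every profile, every $i$, every $\alpha\in(0,1/N)$ and every measurable $A$,
$$
f_i(A)<\tfrac{\alpha}{1-\alpha}f_{-i}(A)\quad\Longrightarrow\quad f_{-i}(A\cap\{T^i<\alpha\})>0.
$$

For $N=2$ these are the axioms of [10].

## 3. Uniqueness

Statements in this section hold for every profile and every $i$, $\mu$-almost everywhere.

**Lemma 1.** (a) $T$ is error-free if and only if $T^i\le\max\{D^i,1/N\}$ wherever $T$ converges.

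(b) $T$ is reasonable if and only if, wherever $D^i<1/N$, it converges and $T^i\le D^i$.

*Proof.* (a) The inequality in Definition 1 reads $\int_AD^i\,d\mu\ge\alpha\mu(A)$. It holds for all $A\subseteq\{T^i>\alpha\}$ exactly when $D^i\ge\alpha$ on that set. Letting $\alpha$ range over the rationals gives the stated condition. The converse is immediate.

(b) The premise in Definition 2 reads $\int_AD^i\,d\mu<\alpha\mu(A)$. If $T$ is reasonable, the set $\{D^i<\alpha\}\setminus\{T^i<\alpha\}$ must therefore be null. Again let $\alpha$ range over the rationals. Conversely, the premise implies that $A\cap\{D^i<\alpha\}$ has positive $\mu$-measure. On this set $f_{-i}\ge(1-\alpha)\mu$, and the stated condition gives $T^i<\alpha$. ∎

**Theorem 1.** A test is error-free and reasonable if and only if its limit equals $D$ wherever it exists, and it exists wherever $D\ne(1/N,\dots,1/N)$. In particular, $D$ is error-free and reasonable.

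*Proof.* Under both axioms, Lemma 1 gives $T^i\le D^i$ for all $i$ wherever $T$ converges. Both vectors sum to one, so they coincide. If $D$ is not uniform, some coordinate is below $1/N$, so $T$ converges. The converse also follows from Lemma 1. ∎

## 4. Decisiveness in finite time

Fix $\epsilon\in(0,1)$ and $\delta,\eta\in(0,\frac12]$, and put $z_\eta=(1-\eta)/\eta$. Let expert $i$ be informed. For $j\ne i$ and $n\le\infty$, let $c_j(n)$ count the periods up to $n$ in which the forecasts of $i$ and $j$ are at total variation distance at least $\epsilon$. We call these periods *disagreements*.

**Definition 3.** A *$K$-failure* occurs if
$$
\sum_{j\ne i:\ c_j(n)\ge K}D_n^j\ge\eta\qquad\text{for some }n\le\infty.
$$
Let $K_N(\epsilon,\delta,\eta)$ be the least $K$ for which this event has $f_i$-probability at most $\delta$ under every profile.

### 4.1. The worst case

For $V:[0,\infty)\to\mathbb R$ and $0<p\le1-\epsilon$, put
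$$
B_pV(z)=pV\Big(z+\frac{\epsilon z}p\Big)+(1-p)V\Big(z-\frac{\epsilon z}{1-p}\Big),\qquad BV=\sup_pB_pV.
$$
With cav denoting the least concave majorant, define
$$
V_0(z)=\min\{1,z\},\qquad V_{k+1}=\operatorname{cav}BV_k.
$$
Jensen's inequality gives $0\le V_{k+1}\le V_k$. Each $V_k$ is concave, continuous and nondecreasing.

**Lemma 2.** For forecasts $\pi,\pi'$, the sum $\sum_{a:\pi(a)>0}\pi(a)V_k(z\pi'(a)/\pi(a))$ is at most $V_k(z)$. If their distance $d$ is at least $\epsilon$, the sum is at most $V_{k+1}(z)$.

*Proof.* The first claim follows from Jensen's inequality and monotonicity. For the second, let $\chi=(\epsilon/d)\mathbf 1_{\{\pi'>\pi\}}$ and $p=\sum\pi\chi$. Then $\sum\pi'\chi=p+\epsilon$. Applying the same argument separately to the weights $\pi\chi$ and $\pi(1-\chi)$ bounds the sum by $B_pV_k(z)$. If $p=0$, the bound is the limit of this expression as $p\downarrow0$. ∎

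**Theorem 2.** (a) Under every profile, a $K$-failure has $f_i$-probability at most $(N-1)V_K(z_\eta)$.

(b) For every $\gamma>0$ there are a profile and a finite $n$, with $c_j(n)\ge K$ for all $j\neq i$ on every path, under which every error-free test satisfies
$$
f_i(T^i>1-\eta)\le(1-V_K(z_\eta))^{N-1}+\gamma.
$$

*Proof.* (a) Let $Z_n^j=f_j(\omega^n)/f_i(\omega^n)$. Whether a period is a disagreement is determined before its outcome. Hence, by Lemma 2,
$$
M_n=\sum_{j\ne i}V_{(K-c_j(n))^+}(z_\eta Z_n^j)
$$
is a nonnegative $f_i$-supermartingale. If a set $J$ of rivals has total rank at least $\eta$, then $\sum_JZ_n^j\ge\eta(1+\sum_JZ_n^j)$, and so $\sum_JV_0(z_\eta Z_n^j)\ge1$. A $K$-failure therefore implies $\sup_nM_n\ge1$, also when it occurs at $n=\infty$. By the maximal inequality, its probability is at most $M_0$.

(b) We use only two outcomes, and begin with one rival. We claim that for every $z\ge0$ there are strategies for $2k+1$ periods, with at least $k$ disagreements on every path, whose final likelihood ratio $Z$ satisfies $f_i(zZ\ge1)\ge V_k(z)-\gamma$.

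The case $z=0$ is trivial. For $k=0$, let the experts agree if $z\ge1$. If $z<1$, let $i$ and his rival give one outcome the probabilities $z$ and $1$, respectively.

For the inductive step, approximate $V_{k+1}(z)$ by
$$
\alpha B_{p_1}V_k(z_1)+(1-\alpha)B_{p_0}V_k(z_0),\qquad \alpha z_1+(1-\alpha)z_0=z.
$$
In the first period the experts announce $\alpha$ and $\alpha z_1/z$, which moves $zZ$ to $z_1$ or $z_0$. From $z_l$ they announce $p_l$ and $p_l+\epsilon$, which is a disagreement. They then continue as in the induction hypothesis, with a smaller $\gamma$. This proves the claim.

For $N$ experts, run the construction with $z=z_\eta$ and $k=K$ for each rival in a separate block of periods. Outside his block, a rival makes the same forecast as $i$. The final ratios $Z^j$ are independent under $f_i$, and $z_\eta Z^j\ge1$ implies $D^i\le1-\eta$. Since $1-\eta\ge1/N$, Lemma 1(a) completes the proof. ∎

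Applying (b) to $D$, we obtain
$$
K_2(\epsilon,\delta,\eta)=\min\{K:V_K(z_\eta)\le\delta\},\tag{1}
$$
$$
K_2\big(\epsilon,1-(1-\delta)^{1/(N-1)},\eta\big)\le K_N(\epsilon,\delta,\eta)\le K_2\big(\epsilon,\tfrac{\delta}{N-1},\eta\big).\tag{2}
$$

Theorem 3 of [10] concerns two experts and two outcomes. It provides a $K$ such that, for every profile and every $n$, with probability at least $1-\epsilon$ one of the following holds:

1. At most $K$ of the first $n$ periods are disagreements.
2. $\lim_m\mathcal D_m>1-\epsilon$, and $|\mathcal D_m-\mathcal D_n|<\epsilon$ for all $m\ge n$.

Let $K(\epsilon)$ be the least such $K$.

**Corollary 1.** For $\epsilon\le\frac12$,
$$
K_2(\epsilon,\epsilon,\epsilon)-1\le K(\epsilon)\le K_2(\epsilon,\epsilon,\epsilon).
$$
The lower bound also holds if $\mathcal D$ is replaced by any error-free test.

*Proof.* If alternative 1 fails, there are $K$ disagreements by period $n-1$. Barring a $K$-failure, $\mathcal D_m\in(1-\epsilon,1]$ for $n\le m\le\infty$, which gives alternative 2. Conversely, the profiles of Theorem 2(b) with $K+1$ disagreements exclude alternative 1. Any valid $K$ therefore satisfies $V_{K+1}(z_\epsilon)\le\epsilon$. ∎

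**Proposition 1.** With $a=\log\frac{N-1}{\delta}$ and $x=\log z_\eta$,
$$
K_N(\epsilon,\delta,\eta)\le\Big\lceil\frac{(\sqrt a+\sqrt{a+x})^2}{2\epsilon^2}\Big\rceil.
$$

*Proof.* Pinsker's inequality for Rényi divergences [8] states that, for $s\in(0,1)$,
$$
p^{1-s}q^s+(1-p)^{1-s}(1-q)^s\le e^{-2s(1-s)(p-q)^2}.
$$
Since $z^s$ is concave and dominates $V_0$, induction gives $V_k(z)\le z^se^{-2s(1-s)\epsilon^2k}$. It thus suffices that $2\epsilon^2K\ge a/s+(a+x)/(1-s)$. Minimize over $s$. ∎

### 4.2. The optimal number of periods

Let $\Phi$ be the standard normal distribution function, and put
$$
G(t,x)=\Phi\Big(\frac{x-t/2}{\sqrt t}\Big)+e^x\,\Phi\Big(\frac{-x-t/2}{\sqrt t}\Big).
$$
As $t$ runs over $(0,\infty)$, $G(t,x)$ decreases strictly from $\min\{1,e^x\}$ to $0$.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1)$ and $\delta,\eta\in(0,\frac12]$ satisfy $\log\frac1{\delta\eta}\le100\,\epsilon^{-1/100}$. Put $x=\log z_\eta$, and let $\tau$ solve $G(\tau,x)=\delta$. Then
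$$
\left|K_2(\epsilon,\delta,\eta)-\Big(\frac{\tau}{4\epsilon^2}+\frac19\log\frac{\tau}{4\epsilon^2}+\frac{5x^2}{18\tau}-\frac{\tau}{8}\Big)\right|\le C.
$$

The hypothesis holds whenever $\delta=\eta=\epsilon\le\frac12$. By Corollary 1, the theorem determines $K(\epsilon)$ up to an absolute additive constant. Expanding $\tau$ gives a more explicit, though less precise, statement.

**Corollary 2.** Fix $N\ge2$ and let $L=\log(1/\epsilon)$. As $\epsilon\to0$,
$$
\epsilon^2K_N(\epsilon,\epsilon,\epsilon)=\Big(\frac32+\sqrt2\Big)L-\frac{4+3\sqrt2}{8}\log\frac{8\pi(3-2\sqrt2)L}{(N-1)^2}+o(1).
$$

Both proofs are in the Appendix. The intuition is as follows. A disagreement reveals least when the forecasts are near $\frac12$. The log likelihood ratio then resembles a Brownian motion with variance $4\epsilon^2$ per period, which accounts for the term $\tau/(4\epsilon^2)$. Detection can be delayed further by shifting both forecasts slightly, in a direction that depends on the current ranks. With $k$ disagreements to go, this adjustment is worth about $1/(9k)$ of a period, and these gains add up to the logarithmic term.

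## 5. Concluding remarks

With two experts, the finite derivative test has the best worst-case guarantee among error-free tests, so requiring reasonableness costs nothing in speed. None of the bounds depends on the number of outcomes.

Two questions remain. The constant in Theorem 3 that our proof supplies is very large, and we do not know its best value; for numerical guarantees one should use (1) or Proposition 1. Also, for $N\ge3$ the two sides of (2) agree to the accuracy of Corollary 2, but we have not determined $K_N$ up to a constant.

## Appendix. Missing proofs

Throughout, $c$, $C$ and the constants implied by $O(\cdot)$ are positive and absolute, and $z=e^x$.

### A.1. A single disagreement

For a smooth function $w(x)$, put $W(z)=\sqrt z\,w(\log z)$ and $\Gamma=w/4-w''$. Then $-z^2W''=\sqrt z\,\Gamma$. Where $\Gamma>0$, define
$$
\mathcal Ew=2\epsilon^2\Gamma+\epsilon^4\Big(\frac\Gamma2+\frac23\Gamma''-\frac89\frac{\Gamma'^2}{\Gamma}\Big).
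$$

**Lemma 3.** There is $\theta_0>0$ such that the following holds for $\epsilon\le\theta\le\theta_0$. Suppose that $\Gamma(x)>0$, and that $\epsilon^j|\Gamma^{(j)}|\le\theta^j\Gamma(x)$ on $I=[x-9\epsilon,x+9\epsilon]$ for $j=1,2,3$.

(a) If $V$ is concave and $V\le W$ on $e^I$, then $BV(z)\le\sqrt z\,(w-\mathcal Ew+C\theta^3\epsilon^2\Gamma)(x)$.

(b) If $V\ge W$ on $e^I$, then $BV(z)\ge\sqrt z\,(w-\mathcal Ew-C\theta^3\epsilon^2\Gamma)(x)$.

*Proof.* Let $a_j=-z^jW^{(j)}(z)$, so that $a_{j+1}=(\partial_x-j)a_j$. Then
$$
a_2=\sqrt z\,\Gamma,\qquad a_3=\sqrt z\,(\Gamma'-\tfrac32\Gamma),\qquad a_4=\sqrt z\,(\Gamma''-4\Gamma'+\tfrac{15}4\Gamma).
$$
At $x$, set $b_3=\epsilon a_3/a_2=O(\theta)$ and $b_4=\epsilon^2a_4/a_2=O(\theta^2)$. Throughout $I$ we also have $\epsilon^3|a_5|\le C\theta^3a_2(x)$.

For $p\in[\frac18,\frac78]$, put $u=\frac1p-\frac1{1-p}$ and $v=\frac1{p(1-p)}=2+\sqrt{4+u^2}$. The relative jump in $B_p$ has size at most $8\epsilon$. Its first four moments are $0$, $\epsilon^2v$, $\epsilon^3uv$ and $\epsilon^4v(u^2+v)$. By Taylor's theorem,
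$$
\frac{W(z)-B_pW(z)}{\epsilon^2a_2}=\frac v2+\frac{uv}{6}b_3+\frac{v(u^2+v)}{24}b_4+O(\theta^3).
$$
Since $v\ge4+cu^2$ in this range, the minimum is attained at some $u=O(\theta)$. For such $u$ the right side equals $2+\frac18u^2+\frac23ub_3+\frac23b_4+O(\theta^3)$. The minimum is therefore
$$
2-\tfrac89b_3^2+\tfrac23b_4+O(\theta^3)=\frac{\mathcal Ew}{\epsilon^2\Gamma}+O(\theta^3).
$$
This proves (b), and gives the bound in (a) for $p\in[\frac18,\frac78]$.

If $p<\frac18$, the two points used by $B_p$ enclose the interval $[z(1-\epsilon),z(1+8\epsilon)]$. By concavity, $B_pV(z)$ is at most the value at $z$ of the chord of $V$ over that interval. This is at most the value of the chord of $W$, which is $W(z)-(4+O(\theta))\epsilon^2a_2$. That suffices, because $\sqrt z\,\mathcal Ew=(2+O(\theta^2))\epsilon^2a_2$. For $p>\frac78$, use $[z(1-8\epsilon),z(1+\epsilon)]$. ∎

The next lemma will start an induction.

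**Lemma 4.** If $R\ge2$ is an even integer and $\epsilon\le1/R$, then $V_{R^2/2}(z)\le\frac{1+z}2-\frac{R\epsilon}8$ for all $z$.

*Proof.* Let $h(u)=u^2/(2R\epsilon)$ for $|u|\le R\epsilon$, and $h(u)=|u|-R\epsilon/2$ otherwise. The function $h_j(u)=\max\{|u|,\,h(u)+j\epsilon/(2R)\}$ is convex. We show by induction that
$$
V_j(z)\le\tfrac12\big(1+z-h_j(z-1)\big)\qquad(0\le j\le R^2/2).
$$
Equality holds for $j=0$. For the step, it suffices to show $\mathbb Eh_j(u+Y)\ge h_{j+1}(u)$, where $u=z-1$ and $Y$ is the jump in $B_p$. We have $\mathbb EY=0$ and $\mathbb E|Y|=2\epsilon z$.

If $h_{j+1}(u)=|u|$, apply Jensen's inequality. Otherwise $|u|-h(u)<R\epsilon/4$, so $|u|<R\epsilon/2$ and $z\ge\frac12$. Then $h$ is quadratic within distance $\epsilon$ of $u$, and convexity gives
$$
h(u+y)-h(u)-h'(u)y\ge\frac{2|y|-\epsilon}{2R}\qquad\text{for all }y.
$$
Hence $\mathbb Eh(u+Y)\ge h(u)+\epsilon/(2R)$, as required. Finally, $h_{R^2/2}\ge R\epsilon/4$. ∎

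### A.2. Two barriers

Define
$$
g(t,x)=\frac{e^{-t/8-x^2/(2t)}}{\sqrt{2\pi t}},\qquad \bar G=e^{-x/2}G.
$$
Direct differentiation, with primes denoting $x$-derivatives, gives
$$
\partial_t\bar G=-\tfrac12g,\qquad \partial_tg=\tfrac12(g''-\tfrac14g),\qquad \tfrac14\bar G-\bar G''=g.
$$
In particular,
$$
\Delta:=e^{-|x|/2}-\bar G=\tfrac12\int_0^tg(r,x)\,dr.
$$

For real $k\ge1$ write
$$
t=4\epsilon^2k,\qquad \xi=x/\sqrt t,\qquad \Lambda=k^{1/80},\qquad H=k^{-1/4}\xi^{100}=k(\xi/\Lambda)^{100}.
$$
Call $k$ *admissible* if $k\ge k_0$ and $t\le\Lambda$, where $k_0$ is a sufficiently large absolute integer. The admissible values form an interval, which contains $k_0$ when $\epsilon$ is small. In A.2 and A.3, $o(1)$ refers to $k\to\infty$, uniformly in the other variables.

Fix $b>0$ such that
$$
\tfrac b4+\tfrac{199}4\xi^{100}-4950\,\xi^{98}\ge1+\xi^{100}\qquad\text{for all }\xi.\tag{3}
$$
The barriers are
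$$
w_k^\pm=\bar G+2\epsilon^2gP^\pm,
$$
where
$$
P^\pm=P_0\pm(H-bk^{-1/4}),\qquad P_0=\tfrac19\log k+\tfrac5{18}\xi^2-\tfrac t8.
$$
Let $\Gamma_k^\pm=w_k^\pm/4-(w_k^\pm)''$.

We record some derivative bounds for admissible $k$ and $|\xi|\le3\Lambda$. Put $S=\Lambda^2+H$, so that $S\le Ck$. With $m=\xi^2-1-t/4$, we have $g'=-\xi g/\sqrt t$ and $\partial_kg=mg/(2k)$. Since $P^\pm$ is a polynomial in $\xi$, the product rule gives, for derivatives of any fixed order,
$$
|\partial_k^l\partial_x^jg|\le Cg\Big(\frac{\Lambda^2}k\Big)^l\Big(\frac\Lambda{\sqrt t}\Big)^j,\qquad
|\partial_k^l\partial_x^j(gP^\pm)|\le CSg\Big(\frac{\Lambda^2}k\Big)^l\Big(\frac\Lambda{\sqrt t}\Big)^j.\tag{4}
$$
Consequently,
$$
|\partial_k^l\partial_x^j(\Gamma_k^\pm-g)|\le C\,\frac{\Lambda^2S}{k}\,g\Big(\frac{\Lambda^2}k\Big)^l\Big(\frac\Lambda{\sqrt t}\Big)^j.\tag{5}
$$
Moving $k$ by at most $1$ and $x$ by at most $9\epsilon$ moves $\xi$ by $O(k^{-1/2})$. It therefore changes $g$ and $S$ by factors $1+o(1)$.

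**Lemma 5.** Let $k$ be admissible.

(a) If $|\xi|\le2\Lambda$, then $\Gamma_k^-\ge g/2$.

(b) If $w_k^+(x)<e^{-|x|/2}$, then $|\xi|\le\Lambda$ and $\Gamma_k^+\ge2g/\Lambda^2$.

*Proof.* For $|\xi|\le2\Lambda$, differentiation gives
$$
\frac{\Gamma_k^\pm}{g}=1-\frac{mP^\pm-2\xi P^\pm_\xi+P^\pm_{\xi\xi}}{2k}
=1\mp\frac{H\,(m-200+9900\,\xi^{-2})}{2k}+O\Big(\frac{\Lambda^4}k\Big).\tag{6}
$$
If $|\xi|\le\Lambda^{2/3}$, this is $1+o(1)$ and both claims hold. Assume from now on that $|\xi|>\Lambda^{2/3}$. Then $m>200$, because $t\le\Lambda$, and (a) follows.

For (b), note that $r\mapsto\log g(r,x)$ is concave on $(0,t]$, since $x^2>t$. Its derivative at $t$ is $m/(2t)$, so $\Delta\le tg/m$. The hypothesis says that $2\epsilon^2gP^+<\Delta$. Hence
$$
mP^+<2k.
$$
If $|\xi|\ge\Lambda$, then $P^+\ge k/2$, a contradiction. Thus $|\xi|\le\Lambda$, $m\le\Lambda^2$, and $y:=Hm/(2k)\le1+O(\Lambda^4/k)$. By (6),
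$$
\frac{\Gamma_k^+}g\ge1-y+\frac{100y}{\Lambda^2}-O\Big(\frac{\Lambda^4}k\Big)\ge\frac{100}{\Lambda^2}-O\Big(\frac{\Lambda^4}k\Big)\ge\frac2{\Lambda^2}.\qquad∎
$$

**Lemma 6.** Let $k$ and $k+1$ be admissible, and fix a sign. Suppose that $|\xi|\le2\Lambda$ and $\Gamma_k^\pm(x)\ge g/\Lambda^2$. Then Lemma 3 applies to $w_k^\pm$ at $x$ with some $\theta=O(\Lambda^5/\sqrt k)$, and, with the constant $C$ of that lemma,
$$
\pm\big(w_{k+1}^\pm-w_k^\pm+\mathcal Ew_k^\pm\big)\ge C\theta^3\epsilon^2\Gamma_k^\pm.
$$

*Proof.* We omit the sign from $w$, $P$ and $\Gamma$. By (4) and (5), $\epsilon^j|\Gamma^{(j)}|\le C\Lambda^2g\,(\Lambda/\sqrt k)^j$ on $I$ for $0\le j\le3$. Also $\epsilon^2\le\Lambda/(4k)$. So Lemma 3 applies with $\theta$ a constant multiple of $\Lambda^5/\sqrt k$, and
$$
\theta^3\epsilon^2\Gamma=O(\epsilon^2g\,\Lambda^{17}k^{-3/2}).\tag{7}
$$

Next we replace $\Gamma$ by $g$ in the $\epsilon^4$ terms of $\mathcal Ew$. By (5) and the lower bound on $\Gamma$,
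$$
\Big|\frac{\Gamma'^2}\Gamma-\frac{g'^2}g\Big|\le\frac{|\Gamma'^2-g'^2|}{\Gamma}+\frac{g'^2|\Gamma-g|}{g\Gamma}\le\frac{Cg\Lambda^8S}{kt}.
$$
The differences $\Gamma-g$ and $\Gamma''-g''$ obey the same bound. The replacement thus costs $O(\epsilon^2g\Lambda^8S/k^2)$. By (4) and Taylor's theorem, up to an error of the same order,
$$
w_{k+1}-w_k=\partial_kw+\tfrac12\partial_k^2\bar G=\partial_kw-2\epsilon^4(g''-\tfrac14g).
$$

Let $\dot P$ denote the $k$-derivative of $P$ at fixed $\xi$. We have the exact identities
$$
\partial_kw+2\epsilon^2\Gamma=2\epsilon^2g\Big(\dot P+\frac{\xi P_\xi-P_{\xi\xi}}{2k}\Big),\qquad g''=\frac{\xi^2-1}{t}g,\qquad\frac{g'^2}{g}=\frac{\xi^2}tg.
$$
Combining these,
$$
w_{k+1}-w_k+\mathcal Ew_k=2\epsilon^2g\Big[\dot P+\frac{\xi P_\xi-P_{\xi\xi}}{2k}+\frac{\epsilon^2}2-\frac{\xi^2-1}{6k}-\frac{\xi^2}{9k}+O\Big(\frac{\Lambda^8S}{k^2}\Big)\Big].
$$
The contribution of $P_0$ to the first two terms is
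$$
\frac1{9k}-\frac{\epsilon^2}2+\frac{5(\xi^2-1)}{18k},
$$
which cancels the next three terms exactly. The contribution of $\pm(H-bk^{-1/4})$ is $\pm k^{-5/4}$ times the left side of (3). Both $\Lambda^8S/k^2$ and $\Lambda^{17}k^{-3/2}$ are $o(1)\,k^{-5/4}(1+\xi^{100})$. The claim now follows from (3) and (7). ∎

### A.3. Comparison with the recursion

**Proposition 2.** There are absolute constants $j_0$ and $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every admissible integer $k$ and $|\xi|\le2\Lambda$,
$$
V_{k+j_0}(z)\le\sqrt z\,w_k^+(x),\qquad V_{k-k_0}(z)\ge\sqrt z\,w_k^-(x).
$$

*Proof. Upper bound.* Let $U_k(z)=\min\{V_0(z),\sqrt z\,w_k^+(\log z)\}$, with $U_k(0)=0$. By Lemma 5(b), $U_k$ is locally concave where $U_k<V_0$, and it equals $V_0$ near $0$. At a point where $U_k=V_0$, a supporting line of $V_0$ also supports $U_k$. A continuous function with a local upper supporting line at every point is concave. Hence $U_k$ is concave.

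We claim that $BU_k\le U_{k+1}$ when $k$ and $k+1$ are admissible. Where $U_{k+1}=V_0$, this follows from $BU_k\le U_k\le V_0$. At any other point, Lemma 5(b) applies at $k+1$. By (4) and (5), $|\Gamma_{k+1}^+-\Gamma_k^+|\le Cg\Lambda^4/k$. So at $k$ we have $|\xi|\le2\Lambda$ and $\Gamma_k^+\ge g/\Lambda^2$. Lemmas 3(a) and 6 give $BU_k(z)\le\sqrt z\,w_{k+1}^+(x)=U_{k+1}(z)$, proving the claim.

Since $U_{k+1}$ is concave, $V_j\le U_k$ now implies $V_{j+1}\le U_{k+1}$.

To start the induction, note that $U_{k_0}=V_0$ unless $|x|\le C\epsilon$. For such $x$, both $\Delta$ and $\epsilon^2g|P^+|$ are $O(\epsilon)$ at $k=k_0$. Hence $U_{k_0}(z)\ge\frac{1+z}2-C\epsilon$ there. Lemma 4, with a large absolute $R$, gives $V_{j_0}\le U_{k_0}$ for $j_0=R^2/2$ and small $\epsilon$. Therefore $V_{k+j_0}\le V_{k-k_0+j_0}\le U_k$.

*Lower bound for $\Lambda\le|\xi|\le2\Lambda$.* Choosing $p=(1-\epsilon)/2$ at every step yields
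$$
e^{-x/2}V_k(e^x)\ge(1-\epsilon^2)^{k/2}\,\mathbb Ee^{-|x+Y|/2},
$$
where $Y$ is a sum of $k$ independent fair steps $\pm\ell$, with $\ell=\log\frac{1+\epsilon}{1-\epsilon}$. The right side and $w_k^-$ are even in $x$, so it suffices to compare them for $x>0$.

Let $\lambda=x/t$, which is at least $1$. We use three facts:
$$
(1-\epsilon^2)^{k/2}\,\mathbb Ee^{-Y/2}=1,\qquad e^{-y/2}-e^{-|y|/2}\le\lambda^{-1}e^{-\lambda y},\qquad\mathbb Ee^{-\lambda Y}\le e^{\lambda^2k\ell^2/2}.
$$
Since $k\ell^2=t(1+O(\epsilon^2))$ and $\epsilon^2\xi^2=o(1)$, they give
$$
e^{-x/2}-(1-\epsilon^2)^{k/2}\,\mathbb Ee^{-|x+Y|/2}\le\frac C\lambda e^{-t/8-\xi^2/2}\le\frac{Ctg}{\Lambda}.
$$
On the other hand, $P^-\le-k/2$ in this range, so $e^{-x/2}-w_k^-\ge tg/4$. As $V_{k-k_0}\ge V_k$, the bound follows.

*Lower bound for $|\xi|\le\Lambda$.* We use induction on $k$. Integrating $g$ over $[t(1-\Lambda^{-2}),t]$ gives $\Delta\ge ctg/\Lambda^2$, whereas $2\epsilon^2gP^-\le Ctg\Lambda^2/k$. Thus $w_k^-\le e^{-|x|/2}$, which settles $k=k_0$.

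Now suppose that $x$ satisfies $|\xi|\le\Lambda$ at $k+1$. Every point within $9\epsilon$ of $x$ satisfies $|\xi|\le2\Lambda$ at $k$. The bound at $k$ holds at these points, by the induction hypothesis and the preceding case. Lemmas 5(a), 3(b) and 6 give
$$
V_{k+1-k_0}(z)\ge BV_{k-k_0}(z)\ge\sqrt z\,w_{k+1}^-(x).\qquad∎
$$

### A.4. Decisiveness in finite time

**Proof of Theorem 3.** Since $x\ge0$, we have $G(\tau,x)\ge G(\tau,0)=2\Phi(-\sqrt\tau/2)$. We also have
$$
\Phi\big((x-\tau/2)/\sqrt\tau\big)\le G(\tau,x)\le e^{x/2-\tau/8}.
$$
The monotonicity in $x$ and the upper bound hold because $G(\tau,x)=\mathbb E\min\{1,e^X\}$, where $X$ is normal with mean $x-\tau/2$ and variance $\tau$. As $G(\tau,x)=\delta\le\frac12$, it follows that
$$
\max\{1,2x\}\le\tau\le8\log\tfrac1{\delta\eta}\le800\,\epsilon^{-1/100}.\tag{8}
$$
If $\epsilon$ is bounded below, then (8) and Proposition 1 bound both quantities in the theorem. We may therefore assume that $\epsilon$ is small.

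Let $\kappa=\tau/(4\epsilon^2)$ and $F=\kappa+P_0(\kappa,x)$, where $P_0$ is now viewed as a function of $(k,x)$. Then $F$ is the expression in the theorem. For $k\in[\kappa/2,2\kappa]$, (8) gives $t+\xi^2\le Ck^{1/200}$. Such $k$ are therefore admissible, satisfy $|\xi|\le\Lambda$, and have $|H-bk^{-1/4}|\le C_0$ for an absolute constant $C_0$.

Suppose that $|k-F|\le C_0+2$, so that $|k-\kappa|\le C\Lambda^2$. We have $\partial_k\bar G=-2\epsilon^2g$, while $\partial_k\log g$ and $\partial_kP_0$ are $O(\Lambda^2/k)$. Hence, as $\epsilon\to0$,
$$
\bar G(t,x)=\bar G(\tau,x)+2\epsilon^2g(t,x)\,(\kappa-k+o(1)),\qquad P_0(k,x)=F-\kappa+o(1).
$$
Therefore
$$
\sqrt z\,w_k^\pm(x)=\delta+2\epsilon^2\sqrt z\,g\,\big(F-k\pm(H-bk^{-1/4})+o(1)\big).
$$
For $k=\lceil F+C_0+1\rceil$, Proposition 2 gives $V_{k+j_0}(z_\eta)<\delta$. For $k=\lfloor F-C_0-1\rfloor$, it gives $V_{k-k_0}(z_\eta)>\delta$. The theorem follows from (1) and the monotonicity of $V_k$ in $k$. ∎

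**Proof of Corollary 2.** By (2), it suffices to apply Theorem 3 with $\delta=(1+o(1))\epsilon/(N-1)$ and $x=L+o(1)$. By (8), $2x\le\tau=O(L)$, so $\epsilon^2K_2=\tau/4+o(1)$.

Put $s=\frac12-x/\tau$. Since $\Phi(-s\sqrt\tau)\le\delta\to0$, we have $s\sqrt\tau\to\infty$. The tail estimate $\Phi(-y)\sim e^{-y^2/2}/(y\sqrt{2\pi})$ turns $G(\tau,x)=\delta$ into
$$
\frac\tau8-\frac x2+\frac{x^2}{2\tau}+\frac12\log\big(2\pi\tau s^2(1-s)^2\big)=L+\log(N-1)+o(1).
$$
The logarithmic term on the left is $O(\log L)$. Hence $\tau/L$ tends to the root $r\ge2$ of $r^2-12r+4=0$, namely $6+4\sqrt2$, and $s(1-s)\to3\sqrt2-4$.

As a function of $\tau$, the sum of the first three terms has derivative $s(1-s)/2$ and second derivative $O(1/L)$. Thus $\tau-(6+4\sqrt2)L=O(\log L)$, and linearizing gives
$$
\tau=(6+4\sqrt2)L-\frac{4+3\sqrt2}{2}\log\frac{8\pi(3-2\sqrt2)L}{(N-1)^2}+o(1).\qquad∎
$$
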